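# An Asymptotically Distribution-Free Kolmogorov–Smirnov Theorem for the Spatial Distribution Function of Rough Transformed Gaussian Fields

Claude

*Autonomous unpublished manuscript*

This article concerns a random field in $\mathbb R^d$, $d\le 3$, that is an unknown increasing transformation of a Gaussian field of Matérn type, with unknown roughness index $H\in(0,1)$ and unknown smooth trend and scale. The field is observed at $N$ sites of a grid of mesh $h_n\to0$, in a region that is fixed or grows at most polynomially in $1/h_n$. We find the limit law of the Kolmogorov distance between the empirical distribution function and the spatial distribution function of the sampled cells. An explicit transform of this distance, constructed from the ranks alone, is asymptotically standard exponential. This gives simultaneous prediction bands with asymptotically exact coverage from one realization, even on a fixed domain. The distance has exact order $\{h_n^H\log(1/h_n)/N\}^{1/2}$, no predictor attains a smaller order, and no normalization of the error process has a nonzero weak limit.

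*Keywords and phrases:* Extreme values, infill asymptotics, local time, prediction band, ranks, spatial cumulative distribution function.

## 1 Introduction

A spatial survey records a random field (r.f.) $Z(\cdot)$ at finitely many sites in order to describe a whole region. Let $\mathcal S_n$ consist of $N=N_n$ sites of a grid of mesh $h_n$, and let $\tilde R_n$ be the union of the grid cells centered at them. The empirical distribution function (EDF),

$$F_n(z)\equiv N^{-1}\sum_{s\in\mathcal S_n}I(Z(s)\le z);\quad z\in\mathbb R,\tag{1.1}$$

is the sample counterpart of two objects. One is the marginal distribution function $G$ of a stationary r.f. The other is the spatial cumulative distribution function (SCDF),

$$F_{\infty,n}(z)\equiv|\tilde R_n|^{-1}\int_{\tilde R_n}I(Z(s)\le z)\,ds;\quad z\in\mathbb R.\tag{1.2}$$

The SCDF is the fraction of the region in which the realized field does not exceed $z$. It is a basic target of environmental monitoring (Lahiri, Kaiser, Cressie and Hsu, 1999).

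Zhu and Lahiri (2002) let the scale $\lambda_n$ of the region grow while $h_n\to0$. For $\alpha$-mixing r.f.s, they prove that $\lambda_n^{d/2}(F_n-G)$ has a Gaussian limit and that a blockwise bootstrap reproduces it. The infill rate enters neither the normalization nor the limit. In the decomposition

$$F_n-G=(F_{\infty,n}-G)+(F_n-F_{\infty,n}),\tag{1.3}$$

the sampling error is the last term, and their theorem does not describe it. That term is our subject. It is also the term that can tend to zero on a fixed domain, where $F_n$ is inconsistent for $G$ (cf. Lahiri, 1996).

Lahiri (1999) and Lahiri et al. (1999) obtain prediction bands for the SCDF from a functional central limit theorem (CLT) and subsampling; see also Bühlmann and Künsch (1999) and Zhu, Lahiri and Cressie (2002). That approach requires a growing domain and a bivariate distribution that is smooth in the lag. The smoothness fails, for instance, for a Gaussian r.f. with exponential covariance. For $d=1$, the last term of (1.3) is the Riemann-sum error of an occupation time. Ngo and Ogawa (2011) find the rate $N^{-3/4}$ for diffusions, and Altmeyer (2017) gives $L^2$ bounds that cover fractional Brownian motion. Stable CLTs for approximations of occupation functionals appear in Ivanovs and Podolskij (2022) and in the preprint arXiv:2612.41142. These results treat a fixed level or integrand. We know of no limit law for the supremum over levels, even for Brownian motion. The closest analogues are the uniform rates for Brownian local time of Khoshnevisan (1994) and the density bands of Bickel and Rosenblatt (1973).

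We show that, for rough transformed Gaussian r.f.s, the error process has no nontrivial functional limit, and that its supremum obeys an extreme-value law instead. The law involves the roughness, the anisotropy, the scale function and the local time of the realized field. A single rank statistic absorbs all of these. The resulting band is asymptotically exact, has the best possible order of width, and needs no growth of the domain. The results require a latent Gaussian field that is not differentiable and a dimension $d\le3$. They do not cover general $\alpha$-mixing r.f.s.

Section 2 gives the assumptions and the construction of the band. Section 3 contains the theorems and some applications, and Section 4 contains the proofs.

## 2 Framework and Assumptions

Throughout, $d\in\{1,2,3\}$, and $\mathcal N$ is a standard normal variable with density $\phi$ and distribution function $\Phi$. We fix an even $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|u|\le1$ and $0$ for $|u|\ge2$.

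### 2.1 Random Field

- **(A.1)** $Z(s)=\psi\big(\mu(s/\lambda_n)+\varsigma(s/\lambda_n)X(s)\big)$. Here $\psi$ is continuous and strictly increasing, $\mu,\varsigma\in C^\infty(\mathbb R^d)$, and $\varsigma>0$. The r.f. $X$ is centered, stationary, continuous and Gaussian, with covariance $\int e^{2\pi i s\cdot\xi}f(\xi)\,d\xi$.

- **(A.2)** The density $f$ is positive and $C^\infty$. For some $H\in(0,1)$ and $\kappa\in(0,1]$, and for every multi-index $a$,
$$|\partial^af(\xi)|\le C_a(1+|\xi|)^{-d-2H-|a|},\qquad f(\xi)/f_0(\xi)=1+O(|\xi|^{-\kappa})\ \text{ as }|\xi|\to\infty,$$
where $f_0$ is positive and smooth off the origin and homogeneous of degree $-d-2H$.

Assumption (A.2) holds for every Matérn covariance of smoothness $H<1$, with any geometric anisotropy. The exponential covariance has $H=1/2$. None of $\psi,\mu,\varsigma,f,H$ is assumed known.

Define $g_0(u)^2\equiv2\int(1-\cos2\pi u\cdot\xi)f_0(\xi)\,d\xi$. Then $g_0$ is homogeneous of degree $H$, and is positive and smooth off the origin. Put $k_x(u)\equiv E(g_0(u)\mathcal N-|x|)_+$ and

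$$\Gamma_\rho(x)\equiv\int\chi(u/\rho)k_x(u)\,du-\sum_{u\in\mathbb Z^d}\chi(u/\rho)k_x(u),\qquad\Gamma(x)\equiv\lim_{\rho\to\infty}\Gamma_\rho(x).\tag{2.1}$$

We shall show that the limit exists and that $\Gamma_0\equiv\Gamma(0)>0$.

### 2.2 Asymptotic Framework

Fix $t_0\in[0,1)^d$ and let

$$\mathcal S_n\equiv\lambda_nR_0\cap h_n(\mathbb Z^d+t_0),\qquad\tilde R_n\equiv\bigcup_{s\in\mathcal S_n}\big(s+h_n[-\tfrac12,\tfrac12)^d\big).$$

- **(A.3)** $R_0$ is a nonempty bounded open set with Lipschitz boundary.
- **(A.4)** $h_n\to0$, and $1\le\lambda_n\le h_n^{-A}$ for some $A<\infty$.

Thus $N\sim|R_0|\lambda_n^dh_n^{-d}$. The case $\lambda_n\equiv1$ is pure infill, and $\lambda_n\to\infty$ gives the mixed structure of Zhu and Lahiri (2002). The SCDF (1.2) refers to the union of the sampled cells, so the error made in digitizing the boundary of $\lambda_nR_0$ is not part of the problem. The statistic of interest is

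$$K_n\equiv N\sup_z|F_n(z)-F_{\infty,n}(z)|.$$

### 2.3 Calibration by Ranks

For $u\in\mathbb Z^d$, let $C_u(z)$ be the number of pairs $(s,s+h_nu)$ in $\mathcal S_n$ for which exactly one of the two observations is at most $z$. Define

$$\Pi(z)\equiv\sum_{i=1}^dC_{e_i}(z),\qquad Q(u)\equiv\sum_{s\in\mathcal S_n}C_u(Z(s)),$$

where $e_1,\dots,e_d$ are the unit vectors. Thus $\Pi(z)$ is the digital perimeter of $\{Z\le z\}$, and $Q(u)$ is the sum of the absolute rank differences at lag $u$. With $L\equiv\lceil\log N\rceil$, let

$$S_j\equiv j^d\sum_{u\in j\mathbb Z^d}\chi(u/L)Q(u)\quad(j=1,2,4),\qquad
\hat v(z)\equiv\frac{(S_1-S_2)^2}{2(2S_2-S_1-S_4)}\cdot\frac{\Pi(z)}{\sum_iQ(e_i)}.\tag{2.2}$$

Set $\hat v\equiv0$ if a denominator is not positive. Finally, let

$$\hat\Lambda_n(x)\equiv\sum_{s\in\mathcal S_n}J\big(x,\hat v(Z(s))\big),\qquad J(x,v)\equiv xv^{-3/2}\phi(x/\sqrt v),\quad J(x,0)\equiv0.\tag{2.3}$$

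Let $\hat x_{n,\alpha}$ be the largest root of $\hat\Lambda_n(x)=-\log(1-\alpha)$, or $0$ if there is none. Both $\hat\Lambda_n$ and $\hat x_{n,\alpha}$ depend on the data only through the ranks.

The function $\hat v(z)$ estimates a conditional variance of $N(F_n-F_{\infty,n})(z)$. The link between grid-sampling variance and the variogram near the origin goes back to Matheron (1971), and coarser subgrids are used for the SCDF by Lahiri et al. (1999). In (2.2), Aitken's extrapolation across three subgrids eliminates $H$.

## 3 Main Results

### 3.1 Limit Law and Prediction Bands

**Theorem 3.1** *Suppose that $d\le3$ and that (A.1)–(A.4) hold. Then $\hat\Lambda_n(K_n)$ converges in distribution to the standard exponential law. Moreover, for every $\alpha\in(0,1)$,*

$$P\Big(|F_n(z)-F_{\infty,n}(z)|\le\hat x_{n,\alpha}/N\ \text{ for all }z\in\mathbb R\Big)\to1-\alpha.$$

The form of (2.3) can be understood as follows. The process $N(F_n-F_{\infty,n})$ jumps by one at each observation, so it has unit quadratic variation on the rank scale, whatever the model. Near a level at which its variance is $v$, its high excursions are those of an Ornstein–Uhlenbeck process. The rate of excursions beyond $\pm x$, per unit of rank, is then $J(x,v)$.

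### 3.2 Exact Rate of Convergence

Let $\varepsilon_n\equiv\{h_n^H\log(1/h_n)/N\}^{1/2}$. Let $\mathcal L_n$ be the weighted local time of the latent field, that is, the continuous density of the measure

$$B\mapsto|\tilde R_n|^{-1}\int_{\tilde R_n}\varsigma(s/\lambda_n)\,I\big(\psi^{-1}(Z(s))\in B\big)\,ds.$$

**Theorem 3.2** *Suppose that the conditions of Theorem 3.1 hold.*

(i) *The variable $\max\mathcal L_n$ and its reciprocal are $O_p(1)$, and*
$$\varepsilon_n^{-1}\|F_n-F_{\infty,n}\|_\infty=(2H\Gamma_0\max\mathcal L_n)^{1/2}+o_p(1).$$
*The same expansion holds for $\varepsilon_n^{-1}\hat x_{n,\alpha}/N$.*

(ii) *If $\gamma_n(F_n-F_{\infty,n})$ converges weakly in $D[-\infty,\infty]$ for some constants $\gamma_n>0$, then the limit is identically zero.*

The last term of (1.3) therefore has order $\lambda_n^{-d/2}h_n^{(d+H)/2}\{\log(1/h_n)\}^{1/2}$. This quantifies the effect of infill, which is invisible at the normalization $\lambda_n^{d/2}$.

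**Remark 3.1** *Part (ii) does not conflict with functional CLTs that assume smoothness in the lag. For $Z=X$, the probability $P(Z(0)\le z<Z(s))$ has exact order $|s|^H$ as $s\to0$.*

### 3.3 Optimality

**Theorem 3.3** *Suppose that the conditions of Theorem 3.1 hold. Let $\hat F_n$ be any predictors based on $\{Z(s):s\in\mathcal S_n\}$, possibly using the true $\psi,\mu,\varsigma$ and $f$. Then*

$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}P\big(\|\hat F_n-F_{\infty,n}\|_\infty\le c\,\varepsilon_n\big)=0.$$

Thus even prediction under the true model cannot improve on the order of the uniform error of the EDF.

### 3.4 Applications

**Example 3.1** *Random Trend and Scale.* Let $\mu$ and $\varsigma>0$ be smooth random functions, jointly independent of $X$. Conditioning on them shows that Theorems 3.1 and 3.2(i) still hold. This includes Student fields and other scale mixtures of $X$.

**Example 3.2** *Fractional Brownian Fields.* Let $\lambda_n\equiv1$, and let $Z$ be a centered Gaussian r.f. with $Z(0)=0$ and $E(Z(s+u)-Z(s))^2=g_0(u)^2$. Choose a smooth, even, positive $f\le f_0$ that equals $f_0$ outside a ball. Then $Z$ has the law of $X-X(0)+\mu$, where $\mu$ is independent of $X$. It has the compactly supported spectral density $f_0-f$, so $\mu$ is smooth. A random additive constant changes neither $K_n$, nor the ranks, nor $\max\mathcal L_n$. Hence Theorems 3.1 and 3.2(i) apply.

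**Example 3.3** *Spatial Quantiles.* On the event in Theorem 3.1,
$$F_n^{-1}(p-\hat x_{n,\alpha}/N)\le F_{\infty,n}^{-1}(p)\le F_n^{-1}(p+\hat x_{n,\alpha}/N)$$
for all $p$ for which the arguments lie in $(0,1)$. These intervals have simultaneous asymptotic coverage at least $1-\alpha$.

## 4 Proofs

We drop the index $n$ and pass to lattice units. Put $\nu\equiv\lambda/h$ and

$$X_h(t)\equiv h^{-H}X(h(t+t_0)),\quad\mu_t\equiv h^{-H}\mu\Big(\frac{t+t_0}{\nu}\Big),\quad\varsigma_t\equiv\varsigma\Big(\frac{t+t_0}{\nu}\Big),\quad Y(t)\equiv\mu_t+\varsigma_tX_h(t).$$

The spectral density of $X_h$ is $f_h(\xi)=h^{-d-2H}f(\xi/h)\asymp(h+|\xi|)^{-d-2H}$. The sites form a set $\mathcal T\subset\mathbb Z^d$, and $\Omega$ is the union of the unit cells centered at them. By (A.3), $\Omega$ has $O(\nu^{d-1})$ boundary faces, and $O(x^{d-1})$ of them lie in any ball of radius $x\ge1$.

Let $m$ be counting measure on $\mathcal T$ minus Lebesgue measure on $\Omega$. Let $m_\infty$ be the same difference for $\mathbb Z^d$ and $\mathbb R^d$. We regard $C_u$, $\Pi$ and $\hat v$ as functions of the level $y=h^{-H}\psi^{-1}(z)$. Then

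$$K_n=\sup_y|D(y)|,\qquad D(y)\equiv\int I(Y(t)\le y)\,m(dt).$$

Fix an integer $i_0\ge50/\min(\kappa,1-H)$, and put

$$\bar N\equiv Nh^H,\qquad r\equiv h^{-1/i_0},\qquad\rho\equiv r^{\min(H,1-H)/10}.$$

Positive constants $c,C$ do not depend on $n$. Since $\nu\ge1/h$,

$$\bar N\ge c\,r^{50}\nu^{d-1}.\tag{4.1}$$

By (A.4), $L\asymp\log(1/h)$. Let $\mathcal Y\equiv[-y_0,y_0]$, where $y_0\sim h^{-H}L$ is a multiple of $L^2+L$. The maximum of $|X|$ on $\tilde R_n$ is $O_p(\sqrt L)$, so $Y(\Omega)$ lies in the interior of $\mathcal Y$ with probability tending to one.

We write $V\prec b$, or $V=O_\prec(b)$, if $\|V\|_p\le C_{p,\eta}h^{-\eta}b$ for all $p\ge1$ and $\eta>0$, uniformly in the parameters on which $V$ depends. Such bounds may be multiplied, summed and integrated. They pass to conditional expectations and to maxima over $h^{-O(1)}$ parameter values. The symbol $O(h^\infty)$ means $O(h^q)$ for every $q$.

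### 4.1 Proof of Theorem 3.1

#### Lemmas for Quadrature and Occupation

**Lemma 4.1** *For smooth $F$ and an integer $q>d$,*

$$\int F\,dm=\sum_e\int_e\mathcal D_eF+O\Big(\sum_{|a|=q}\int_\Omega|\partial^aF|\Big).$$

*Here $e$ runs over the boundary faces of $\Omega$. Each $\mathcal D_e$ is a constant-coefficient differential operator with no term of order zero, depending only on $q$ and the orientation of $e$. If $F$ has compact support, then $|\int F\,dm_\infty|\le C_q\sum_{|a|=q}\int|\partial^aF|$.*

**Proof:** This is the Euler–Maclaurin formula. Let $c_a$ be the Taylor coefficients of $\prod_i(\xi_i/2)/\sinh(\xi_i/2)$, so that $c_0=1$ and $c_a=0$ for $|a|=1$. On the cell centered at $t$, the functional $F(t)-\sum_{|a|<q}c_a\int_{\rm cell}\partial^aF$ is bounded on $W^{q,1}$ and annihilates polynomials of degree less than $q$. By the Poincaré inequality, it is bounded by $C\sum_{|a|=q}\int_{\rm cell}|\partial^aF|$. Sum over the cells, and apply the divergence theorem to the terms with $|a|\ge2$. $\square$

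**Lemma 4.2** *The limit (2.1) exists. For every $q$, $\sup_x|\Gamma_b(x)-\Gamma(x)|=O(b^{-q})$ as $b\to\infty$, and $\Gamma(x)=O(|x|^{-q})$ as $|x|\to\infty$. Also, $\Gamma(x)=\Gamma_0-|x|/2+O(x^2)$.*

**Proof:** We have $k_x(u)=g_0(u)E(\mathcal N-|x|/g_0(u))_+$, so $|\partial^ak_x(u)|\le C_a|u|^{H-|a|}$ uniformly in $x$. For $b\le b'\le2b$, Lemma 4.1 gives $|\Gamma_b-\Gamma_{b'}|\le C_qb^{d+H-q}$. This proves existence and the first bound. The second follows on taking $b=|x|$, since $|\Gamma_b(x)|\le Cb^{d+H}\exp(-cx^2/b^{2H})$ and $H<1$.

For $x>0$, write $k_x-k_0=-x/2+j_x$, where $j_x(0)=x/2$ and

$$j_x(u)=\int_0^x\{\Phi(w/g_0(u))-\tfrac12\}\,dw,\qquad|\partial^aj_x(u)|\le C_ax^2|u|^{-H-|a|}\quad(u\neq0).$$

By Lemma 4.1, the constant $-x/2$ contributes nothing to the limit (2.1). The term $u=0$ of the sum contributes $-x/2$. The rest of $j_x$ contributes $O(x^2)$: use $H<d$ near the origin, and Lemma 4.1 on dyadic annuli. $\square$

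**Lemma 4.3** *For an interval $B$ of length $l$,*
$$\#\{t\in\mathcal T:Y(t)\in B\}\prec1+l\bar N,\qquad|\{t\in\Omega:Y(t)\in B\}|\prec l\bar N.$$

**Proof:** We use strong local nondeterminism (cf. Pitt, 1978):

$$\operatorname{Var}\big(X_h(t)\mid X_h(t_1),\dots,X_h(t_j)\big)\ge c\,\delta^{2H},\qquad\delta\equiv h^{-1}\wedge\min_i|t-t_i|.\tag{4.2}$$

To verify it, let $\varpi$ be a signed measure on $\{t,t_1,\dots,t_j\}$ with unit mass at $t$, and let $F=\chi(2(\cdot-t)/\delta)$. Then

$$1=\Big(\int F\,d\varpi\Big)^2\le\int|\hat\varpi|^2f_h\cdot\int|\hat F|^2/f_h\le C\delta^{-2H}\operatorname{Var}\Big(\int X_h\,d\varpi\Big).$$

By (4.2), the conditional probability that $Y(t)\in B$ is at most $\min(1,Cl\delta^{-H})$. Its sum over $t\in\mathcal T$ is at most $j+C_jl(Nh^H+h^{H-d})\le C_j(1+l\bar N)$, and its integral over $\Omega$ is at most $C_jl\bar N$. Expand the $p$-th moments, and sum or integrate over one point at a time. $\square$

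#### Decomposition of the Field

Let $\vartheta\equiv\frac\pi2(1-\chi)$, and define

$$\omega_1(\xi)=\sin\vartheta(r\xi),\qquad\omega_i(\xi)=\sin\vartheta(r^i\xi)\cos\vartheta(r^{i-1}\xi)\ \ (2\le i\le i_0),\qquad\omega_{i_0+1}(\xi)=\cos\vartheta(r^{i_0}\xi).$$

For $r\ge2$, we have $\sum_i\omega_i^2=1$. Hence we may take $X_h=\sum_ib_i*W_i$, where the $W_i$ are independent white noises and $\hat b_i=\omega_i\sqrt{f_h}$. By (A.2) and integration by parts, $|\partial^ab_i(t)|\le C_{a,q}h^{-1}(r^i/|t|)^q$ for all large $q$. Let

$$X_i\equiv\{b_i\,\chi(\cdot/r^{i+1})\}*W_i.$$

Thus $X_i(t)$ depends only on the noise within distance $2r^{i+1}$ of $t$. The discarded kernels are $O(h^\infty)$ in every Sobolev norm, so $\sup_\Omega|X_h-\sum_iX_i|\prec h^q$ for every $q$.

Apply Lemma 4.3 with $l=1/\bar N$. It shows that replacing $X_h$ by $\sum_iX_i$ changes $D$, $C_u$, and the counts and volumes below by $O_\prec(1)$ in supremum norm over $\mathcal Y$. We make this replacement in all conditional calculations.

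Define

$$U_i(t,y)\equiv(y-\mu_t)/\varsigma_t-\sum_{j>i}X_j(t),\qquad\sigma_i^2\equiv\operatorname{Var}\Big(\sum_{j\le i}X_j(0)\Big).$$

Then $Y(t)\le y$ if and only if $\sum_{j\le i}X_j(t)\le U_i(t,y)$. Also, $\sigma_i\asymp r^{iH}$ for $i\le i_0$, and $\sigma_{i_0+1}\asymp h^{-H}$.

For $y\in\mathcal Y$, the deterministic part of $U_i$ has $t$-derivatives of size $O(Lh^{-H}\nu^{-|a|})$. Before truncation, its random part has spectrum in $\{|\xi|\le2r^{-i}\}$. Since $H<1$, it follows that

$$\partial_t^aU_i(t,y)\prec r^{i(H-|a|)};\qquad|a|\ge1,\ i\le i_0.\tag{4.3}$$

Write $U\equiv U_1$ and $\sigma\equiv\sigma_1$, and note that $\sigma\ge c\rho^{10}$. Let $\mathcal G$ be the $\sigma$-algebra generated by $W_2,\dots,W_{i_0+1}$. Let $\Xi\equiv1+r^{1-H}\sup|\nabla_tU|$, the supremum being over $y\in\mathcal Y$ and $t$ within distance $r$ of $\Omega$. By (4.3) and Sobolev embedding on cells, $\Xi\prec1$.

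Let $g(u)^2\equiv E(X_1(u)-X_1(0))^2$. With $\delta=\min(|u|,r)>0$,

$$g(u)\asymp\delta^H,\qquad4\sigma^2-g(u)^2\asymp\sigma^2,\qquad|\partial^a(g^2)(u)|\le C_a\delta^{2H-|a|},\tag{4.4}$$

$$|g(u)-g_0(u)|\le C\rho\,r^{H-1}\quad\text{for }|u|\le2\rho.\tag{4.5}$$

Indeed, before truncation, $g^2$ and $4\sigma^2-g^2$ equal $2\int(1\mp\cos2\pi u\cdot\xi)\,\omega_1^2f_h$, which gives the first two relations. A smooth dyadic piece at frequency $2^j\ge c/r$ contributes $O(2^{j(|a|-2H)}(1+2^j|u|)^{-q})$ to $\partial^a(g^2)$ for $|a|\ge1$, with an additional factor $2^j|u|$ if $|a|=1$. Summation gives the third relation. Splitting the integral at $|\xi|=2/r$ gives

$$|g^2-g_0^2|\le C|u|^2r^{2H-2}+C(hr)^\kappa|u|^{2H},$$

and hence (4.5). Truncation changes the covariance by an even smooth function whose derivatives are all $O(h^\infty)$, so it preserves these bounds.

Finally, define

$$p_t(y)\equiv\sigma^{-1}\phi(U(t,y)/\sigma),\qquad\pi_t(y)\equiv(1+|U(t,y)|/\sigma)^{-2},$$

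$$w(y)\equiv\sum_{t\in\mathcal T}p_t(y),\qquad\ell(y)\equiv\sum_{t\in\mathcal T}p_t(y)/\varsigma_t.$$

Given $\mathcal G$, the density of $Y(t)$ is $p_t/\varsigma_t$. We have $\pi_t(y)\le C(1+|X_1(t)|/\sigma)^2(1+|Y(t)-y|/\sigma)^{-2}$. Lemma 4.3 with $l=\sigma$ therefore gives

$$\sum_{t\in\mathcal T}\pi_t(y)\prec\sigma\bar N,\qquad\ell(y)\asymp w(y)\prec\bar N,\qquad\sum_{t\in\mathcal T}|p_t'(y)|\prec\bar N/\sigma.\tag{4.6}$$

These bounds also hold for the suprema over $\mathcal Y$, because $\pi_t$ changes by a bounded factor over a unit interval of levels. For $t'$ in the cell of $t$, the mean value theorem gives

$$\pi_{t'}\le C\Xi^2\pi_t,\qquad|p_{t'}-p_t|\le C\Xi^3r^{-1}\sigma^{-1}\pi_t.\tag{4.7}$$

#### Lemmas for Conditional Moments

In the next four lemmas, all levels belong to $\mathcal Y$.

**Lemma 4.4** $E_{\mathcal G}D(y)\prec r^2\nu^{(d-1)/2}\le Cr^{-23}\bar N^{1/2}$.

**Proof:** Let $\Phi_i(t)\equiv\Phi(U_i(t,y)/\sigma_i)$, the conditional probability that $Y(t)\le y$ given $(W_j)_{j>i}$. By (4.3), $\partial^a\Phi_i\prec r^{-i|a|}$ for $i\le i_0$. Also, $\partial^a\Phi_{i_0+1}\prec\nu^{-|a|}$. Put $M_i\equiv\sum_e\int_e\mathcal D_e\Phi_i$. For $q$ large, Lemma 4.1 gives $E_{\mathcal G}D(y)=M_1+O_\prec(1)$.

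Let $2\le i\le i_0+1$. Given $(W_j)_{j>i}$, the difference $M_{i-1}-M_i$ is a sum over faces of centered terms. Each term is $O_\prec(r^{-(i-1)})$ and depends on $W_i$ only within distance $2r^{i+1}$ of its face. Group the faces by cubes of side $5r^{i+1}$. Each group contains $O(r^{(i+1)(d-1)})$ faces, and the groups fall into $2^d$ conditionally independent families. The Marcinkiewicz–Zygmund and Minkowski inequalities give

$$M_{i-1}-M_i\prec r^{-(i-1)}\big(r^{(i+1)(d-1)}\nu^{d-1}\big)^{1/2}\le r^2\nu^{(d-1)/2},$$

since $d\le3$. For the same reason, $M_{i_0+1}\prec\nu^{d-2}\le\nu^{(d-1)/2}$. Sum over $i$ and use (4.1). $\square$

**Lemma 4.5** *Let $t\in\Omega$, $|u|\le2\rho$, $y\le y'$ and $x_t\equiv(y'-y)/\varsigma_t$. Then*

$$\big|P_{\mathcal G}(Y(t)\le y,\ Y(t+u)>y')-p_t(y)k_{x_t}(u)\big|\le C\Xi^4\rho^{-8}\sigma^{-1}\pi_t(y).$$

**Proof:** Both terms vanish if $u=0$. Otherwise, put $\Delta=X_1(t+u)-X_1(t)$ and $e=U(t+u,y')-U(t,y')$, so that $|e|\le2\Xi\rho^{-9}$. The event is

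$$U(t,y)-(\Delta-x_t-e)_+<X_1(t)\le U(t,y).$$

Given $\Delta$, the variable $X_1(t)$ is normal with mean $-\Delta/2$ and variance $\sigma^2-g(u)^2/4$. On the displayed interval, its density differs from $p_t(y)$ by at most

$$C\sigma^{-2}(|\Delta|+|e|+g(u))\{1+(|\Delta|+|e|)/\sigma\}^2\pi_t(y).$$

The probability is therefore $p_t(y)E_{\mathcal G}(\Delta-x_t-e)_++O(\Xi^4\rho^2\sigma^{-2}\pi_t(y))$. The expectation differs from $k_{x_t}(u)$ by at most $|e|+|g(u)-g_0(u)|$. Now use (4.5) and $\sigma\ge c\rho^{10}$. $\square$

**Lemma 4.6** *For $y\le y'$,*

$$\operatorname{Cov}_{\mathcal G}(D(y),D(y'))=\sum_{t\in\mathcal T}p_t(y)\,\Gamma\big((y'-y)/\varsigma_t\big)+O_\prec(\bar N/\rho).$$

**Proof:** The covariance equals $\iint(P_1-P_2)\,m(dt')\,m(dt)$, where

$$P_1=P_{\mathcal G}(Y(t)\le y)\,P_{\mathcal G}(Y(t')>y'),\qquad P_2=P_{\mathcal G}(Y(t)\le y,\ Y(t')>y').$$

The integrand vanishes if $|t'-t|>4r^2$. The points $t$ in cells within distance $5r^2$ of $\Omega^c$ contribute $O(\nu^{d-1}r^{12})$, which is negligible by (4.1). For the other $t$, we may replace $m(dt')$ by $m_\infty(dt')$. With $\chi_\rho=\chi((t'-t)/\rho)$, write

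$$P_1-P_2=(1-\chi_\rho)(P_1-P_2)+\chi_\rho P_1-\chi_\rho P_2.\tag{4.8}$$

We first show that the first two terms have $t'$-derivatives $O_\prec(\rho^{-|a|})$. For $P_1$, this follows from (4.3). For $P_2$, let $|t'-t|\ge\rho$, $g=g(t'-t)$ and $\delta=\min(|t'-t|,r)$. Regression of $X_1(t')$ on $X_1(t)$ gives

$$P_2=E_{\mathcal G}\big[I(Y(t)\le y)\,\Phi(-\Theta)\big],\qquad\Theta=\frac{U(t',y')-\{1-g^2/(2\sigma^2)\}X_1(t)}{g\{1-g^2/(4\sigma^2)\}^{1/2}}.$$

By (4.3) and (4.4), the derivatives of positive order of the numerator are $O_\prec(\delta^{H-|a|})$. Those of the reciprocal of the denominator are $O(\delta^{-H-|a|})$. Hence $|\partial^a\Theta|\le(1+|\Theta|)\,O_\prec(\delta^{-|a|})$. The derivatives of $\Phi$ decay rapidly, so $\partial^aP_2\prec\rho^{-|a|}$. By Lemma 4.1, the first two terms of (4.8) contribute $O_\prec(Nr^6\rho^{-q})$ for every large $q$, which is negligible.

In the last term of (4.8), replace $P_2$ by $p_t(y)k_{x_t}(t'-t)$. By Lemma 4.5, (4.6) and (4.7), the total error is $O_\prec(\rho^{d-8}\bar N)$. It remains to integrate $p_t(y)T(t,x_t)$ against $m(dt)$, where

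$$T(t,x)\equiv-\int\chi((t'-t)/\rho)\,k_x(t'-t)\,m_\infty(dt').$$

For fixed $x$, the function $T(\cdot,x)$ has mean zero on each cell and equals $\Gamma_\rho(x)$ at lattice points. Moreover, $|T|+|x\,\partial_xT|\le C\rho^{d+1}$, and $x_t$ varies by a factor $1+O(1/\nu)$ across a cell. By (4.6) and (4.7), the Lebesgue part of $m$ thus contributes $O_\prec(\rho^{d+1}r^{-1}\bar N)$. The counting part gives $\sum p_t(y)\Gamma_\rho(x_t)$. Apply Lemma 4.2 and restore the boundary sites. $\square$

Take $\mu=0$ and $\varsigma=1$ in Lemma 4.6, and take expectations. For fixed $y$, $Ew(y)/\bar N$ tends to a positive constant that does not depend on $y$. Hence $\Gamma(y'-y)$ is a pointwise limit of nonnegative definite kernels, and $\Gamma$ is a covariance function. By Lemma 4.2, it is continuous, is not constant, and vanishes at infinity. Consequently,

$$\Gamma_0>0,\qquad\sup_{|x|\ge\delta}|\Gamma(x)|<\Gamma_0\quad\text{for every }\delta>0.\tag{4.9}$$

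**Lemma 4.7** *The suprema over $y$, and over $u\in\mathbb Z^d$ with $|u|\le2\rho$, of the following are $O_\prec(\bar N/\rho)$:*

$$|C_u(y)-2k_0(u)w(y)|,\qquad\big|\#\{t\in\mathcal T:y<Y(t)\le y+1\}-\ell(y)\big|,$$

$$\Big|\int_\Omega\varsigma_tI(y<Y(t)\le y+1)\,dt-w(y)\Big|.$$

**Proof:** The conditional means obey these bounds. For $C_u$, apply Lemma 4.5 with $y'=y$ and lags $\pm u$, discarding $O(\nu^{d-1}\rho^d)$ boundary sites. For the other two, use the conditional density $p_t/\varsigma_t$, (4.6) and (4.7).

Given $\mathcal G$, each statistic splits into $O(r^6)$ sums of independent, nonnegative, bounded variables, with total mean $O_\prec(\rho\bar N)$. By Rosenthal's inequality, its deviation from the conditional mean is $O_\prec(r^7\bar N^{1/2})$. This suffices by (4.1). Take the maximum over a grid of levels of mesh $1/\bar N$, and use Lemma 4.3 and (4.6) between grid points. $\square$

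#### Lemmas for the Supremum

The next lemma uses the interpolation method and the stability of smooth maxima from Chernozhukov, Chetverikov and Kato (2013); see Röllin (2013) for local dependence. The point of the present form is that only the summands affecting a given coordinate are counted. For $z\in\mathbb R^p$ and $\beta>0$, let

$$\Psi_\beta(z)\equiv\exp\Big(-\sum_{j=1}^pe^{\beta(z_j-1)}\Big).$$

**Lemma 4.8** *Let $V=\sum_tV_t$ be a finite sum of centered vectors in $\mathbb R^p$ with $\|V_t\|_\infty\le b$. Suppose that they have a dependency graph whose closed neighborhoods have at most $n_1$ elements, and that for each $j$ at most $n_0$ of the variables $V_{tj}$ are not identically zero. If $\beta bn_1\le1$, then for every centered Gaussian vector $\mathcal W$,*

$$|E\Psi_\beta(V)-E\Psi_\beta(\mathcal W)|\le C\beta^2\max_{j,k}\big|(\operatorname{Cov}V-\operatorname{Cov}\mathcal W)_{jk}\big|+C\beta^3b^3n_1^2n_0.$$

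**Proof:** Put $\theta_j=e^{\beta(z_j-1)}$ and $S=\sum_j\theta_j$. Differentiation gives

$$\sum_{j,k}|\partial_{jk}\Psi_\beta|\le\beta^2(S+S^2)e^{-S},\qquad\sum_{k,l}|\partial_{jkl}\Psi_\beta|\le\beta^3\theta_j(1+3S+S^2)e^{-S}.$$

Let $A_j(z)$ be the supremum of the second left side over shifts of $z$ of maximum norm at most $2/\beta$. Such shifts change each $\theta_j$ by a factor between $e^{-2}$ and $e^2$. Hence $\sum_jA_j(z)\le C\beta^3$.

Take $\mathcal W$ independent of the $V_t$, and let $V(s)=\sqrt s\,V+\sqrt{1-s}\,\mathcal W$. Gaussian integration by parts gives

$$2\frac d{ds}E\Psi_\beta(V(s))=s^{-1/2}\sum_{t,j}E\big[V_{tj}\partial_j\Psi_\beta(V(s))\big]-\sum_{j,k}(\operatorname{Cov}\mathcal W)_{jk}\,E\,\partial_{jk}\Psi_\beta(V(s)).$$

The $(t,j)$ expectation vanishes if the neighbors of $t$ are removed from $V$. To first order, it therefore equals $\sqrt s\sum_{t'\sim t}\sum_kE[V_{tj}V_{t'k}\partial_{jk}\Psi_\beta(V(s))]$. In each of these terms, remove the neighbors of $t$ and $t'$, factor the expectation, and restore them. This gives

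$$s^{-1/2}E\big[V_{tj}\partial_j\Psi_\beta(V(s))\big]=\sum_{t',k}E[V_{tj}V_{t'k}]\,E\,\partial_{jk}\Psi_\beta(V(s))+O\big(b^3n_1^2\,EA_j(V(s))\big).$$

For each $j$, the remainder occurs for at most $n_0$ values of $t$. Sum, and integrate over $s$. $\square$

**Lemma 4.9** *Let $\varpi$ be a probability measure on a fixed compact subset of $(0,\infty)$. Let $\zeta$ be a centered stationary Gaussian process with covariance $\Gamma_0^{-1}\int\Gamma(x/a)\,\varpi(da)$, and let $\theta\equiv\Gamma_0^{-1}\int a^{-1}\varpi(da)$. Then, as $u\to\infty$, uniformly in $\varpi$ and in integers $1\le T\le u^5$,*

$$P\Big(\sup_{[0,T]}|\zeta|>u\Big)=(1+o(1))\,\theta\,T\,u\,\phi(u).$$

**Proof:** For a centered Gaussian process with covariance $e^{-b|x|}$, the probability of exceeding $u$ on a fixed interval of length $\delta$ is asymptotic to $b\delta u\phi(u)$ (Pickands, 1969; Leadbetter, Lindgren and Rootzén, 1983, Theorem 12.2.9).

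Fix a small $\eta>0$. By Lemma 4.2, there is a $\delta$ with $1/\delta$ an integer such that, for all $\varpi$, the covariance of $\zeta$ lies between $e^{-(1\pm\eta)\theta|x|/2}$ on $[0,\delta]$. By Slepian's inequality, the one-sided exceedance probability on an interval of length $\delta$ or $(1-\eta)\delta$ is $(1+O(\eta))\theta\delta u\phi(u)/2$ for large $u$. This is uniform in $\varpi$, since finitely many comparison constants $b$ suffice. A union bound gives the upper estimate.

For the lower estimate, use $T/\delta$ intervals of length $(1-\eta)\delta$ separated by gaps $\eta\delta$. For two distinct choices of interval and sign, (4.9) bounds the correlation of $\pm\zeta(x)$ and $\pm\zeta(x')$ above by $1-c_\eta$, where $c_\eta>0$. Borell's inequality for their sum bounds the joint exceedance probability by $\exp\{-(2u-C)^2/(8-4c_\eta)\}$. The $O(T^2/\delta^2)$ such terms total $o(u\phi(u))$. Apply Bonferroni's inequality and let $\eta\downarrow0$. $\square$

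#### Proof of Theorem 3.1

*Step 1: the critical value.* Let $\mathcal Y'\equiv\mathcal Y\cap N^{-2}\mathbb Z$. Let $\mathcal E\in\mathcal G$ be the event on which $\int_{\mathcal Y}\ell\ge N/2$ and the following bounds hold, with "$\prec b$" read as "at most $\rho^{1/2}b$ in absolute value": the bound $\Xi\prec1$, the bounds (4.6) on $\mathcal Y$, and Lemmas 4.4 and 4.6 on $\mathcal Y'$. Then $P(\mathcal E)\to1$. The estimates in Steps 1 and 2 are uniform on $\mathcal E$. Define

$$v\equiv\Gamma_0w,\qquad v^*\equiv\max_{\mathcal Y}v,\qquad\Lambda(x)\equiv\int_{\mathcal Y}J(x,v(y))\,\ell(y)\,dy.$$

Then $v^*\ge c\bar N/L$, while $v$ and $\ell$ vary by $O(\bar N\rho^{-8})=o(v^*/L)$ over distances at most $\rho$. On $[\sqrt{v^*},\infty)$, the function $\Lambda$ decreases continuously to zero. Since $\ell\asymp v$, with $u=x/\sqrt{v^*}\ge1$ we have

$$c\rho\,\phi(\sqrt2\,u)\le\Lambda(x)\le C|\mathcal Y|\,u\,\phi(u).\tag{4.10}$$

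Hence, for fixed $\tau>0$ and large $n$, there is a unique $x_\tau\ge\sqrt{v^*}$ with $\Lambda(x_\tau)=\tau$. It is $\mathcal G$-measurable, and $x_\tau^2\asymp Lv^*\ge c\bar N$.

We need a stability property. Suppose that $|y-y'|\le\rho$, that $x=x_\tau(1+o(1/L))$, and that $v',\ell'\ge0$ satisfy $v'=v(y')+o(v^*/L)$ and $\ell'=\ell(y')+o(v^*)$. Then

$$J(x,v')\,\ell'=(1+o(1))\,J(x_\tau,v(y))\,\ell(y)+O(N^{-2}).\tag{4.11}$$

Indeed, if $v(y)\le c_1v^*$ for a sufficiently small constant $c_1$, both products are $O(N^{-2})$. Otherwise $x_\tau^2/v(y)=O(L)$, and the exponent in $J$ changes by $o(1)$. Note also that $|\mathcal Y|=o(N)$.

*Step 2: the law of $K_n$.* We prove that

$$P(K_n\le x_\tau)\to e^{-\tau}.\tag{4.12}$$

Cut $\mathcal Y$ into alternating long and short intervals, of lengths $L^2$ and $L$. Let $\mathcal B$ be either the family of long intervals or the family of short ones, and let $y_B$ be the left endpoint of $B\in\mathcal B$. Given $\mathcal G$, let $\mathcal W$ be a centered Gaussian process whose restrictions to the intervals $B\in\mathcal B$ are independent and stationary, with covariance $\sum_tp_t(y_B)\Gamma((y'-y)/\varsigma_t)$ on $B$.

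Distinct intervals of $\mathcal B$ are at least $L$ apart. By Lemmas 4.2 and 4.6 and by (4.6), the conditional covariances of $D$ and $\mathcal W$ at the points of $\mathcal Y'\cap\bigcup\mathcal B$ differ by $O(v^*L^{-q})$, for every $q$.

Let $x=x_\tau(1+O(L^{-2}))$ be $\mathcal G$-measurable. Lemma 4.9, with $\theta=\ell(y_B)/v(y_B)$ and $u=x/\sqrt{v(y_B)}\ge c\sqrt L$, gives

$$P_{\mathcal G}\Big(\sup_B|\mathcal W|>x\Big)=(1+o(1))\,|B|\,J(x,v(y_B))\,\ell(y_B).$$

By (4.11), the sum of these probabilities tends to $\tau$ for the long family and to $0$ for the short family. Integrating (4.11) over a window of length $\rho$ shows that each probability is $O(L^2/\rho)$. By independence,

$$P_{\mathcal G}\Big(\sup_{\bigcup\mathcal B}|\mathcal W|\le x\Big)\to\begin{cases}e^{-\tau}&\text{for the long family,}\\1&\text{for the short family.}\end{cases}\tag{4.13}$$

Now write $D=\sum_{t\in\mathcal T}D_t$, where $D_t$ is the contribution of the cell of $t$, so that $|D_t|\le1$. Call $t$ *active* at $y$ if $|U(t,y)|\le\sigma r$. By (4.6), at most $r^4\bar N$ sites are active at any level. If $t$ is inactive at $y$, then $D_t(y)=0$ unless $|X_1|$ exceeds $\sigma r/2$ on the cell. That event has probability $O(h^\infty)$. We may therefore delete the inactive terms, changing conditional probabilities, means and covariances by $O(h^\infty)$.

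Apply Lemma 4.8 conditionally on $\mathcal G$. The coordinates of $V_t$ are $\pm(D_t(y)-E_{\mathcal G}D_t(y))/x$ for $y\in\mathcal Y'\cap\bigcup\mathcal B$, set to zero when $t$ is inactive at $y$. The Gaussian vector has coordinates $\pm\mathcal W(y)/x$. We may take

$$\beta=L^3,\qquad b=2/x\le C\bar N^{-1/2},\qquad n_1=Cr^6,\qquad n_0=r^4\bar N.$$

The error is $O(L^{6-q}+L^9r^{16}\bar N^{-1/2})$, which tends to zero by (4.1) if $q>6$. There are at most $N^4$ coordinates, so

$$I\big(\max_jz_j\le1-5L^{-2}\big)-o(1)\le\Psi_\beta(z)\le I\big(\max_jz_j\le1+5L^{-2}\big)+o(1).$$

Three further errors are $o_p(x_\tau L^{-2})$. The first is $\max_{\mathcal Y'}|E_{\mathcal G}D|$, by Lemma 4.4. The second is the largest oscillation of $D$ between adjacent points of $\mathcal Y'$, which is $O_\prec(1)$ by Lemma 4.3. The third is the corresponding oscillation of $\mathcal W$, whose increments have variance at most $Cv^*|y-y'|$.

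Taking $x=x_\tau(1\pm10L^{-2})$, we conclude that the limits (4.13) hold for $P(\sup_{\bigcup\mathcal B}|D|\le x_\tau)$. Since $D$ vanishes outside $\mathcal Y$ with probability tending to one, (4.12) follows.

*Step 3: the rank statistic.* The statements of this step hold with probability tending to one. Let $n(j)\equiv\#\{t\in\mathcal T:j<Y(t)\le j+1\}$ and $\Sigma\equiv\sum_{t\in\mathcal T}w(Y(t))$. By Lemma 4.7, (4.6) and the Cauchy–Schwarz inequality,

$$\Sigma\ge c\sum_jn(j)^2-N\bar N\rho^{-1/2}\ge cN\bar N/L.$$

Lemma 4.7 then gives $Q(u)/\Sigma=2k_0(u)+O(\rho^{-1/2})$ for $|u|\le2L$. Since $k_0$ is homogeneous of degree $H$,

$$j^d\sum_{u\in j\mathbb Z^d}\chi(u/L)k_0(u)=\int\chi(u/L)k_0(u)\,du-j^{d+H}\Gamma_{L/j}(0).$$

The integral does not depend on $j$. With $\gamma=2^{d+H}-1$, Lemma 4.2 yields

$$S_1-S_2=2\Sigma\,\{\Gamma_0\gamma+O(L^{-2})\},\qquad2S_2-S_1-S_4=2\Sigma\,\{\Gamma_0\gamma^2+O(L^{-2})\}.$$

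The first factor of $\hat v$ in (2.2) is thus $\Gamma_0\Sigma(1+O(L^{-2}))$. By Lemma 4.7, the second is $\Sigma^{-1}\{w(y)(1+O(\rho^{-1/2}))+O(\bar N\rho^{-1/2})\}$. Hence

$$\sup_{\mathcal Y}|\hat v-v|=O(v^*L^{-2}).$$

For $y$ and $Y(t)$ in $(j,j+1]$, apply (4.11) with $v'=\hat v(Y(t))$ and $\ell'=n(j)$. Average over these $t$, and integrate over $y\in\mathcal Y$. This gives

$$\hat\Lambda_n(x_\tau)\to\tau\quad\text{in probability.}\tag{4.14}$$

*Step 4: conclusion.* Let $\tau=-\log(1-\alpha)$ and $0<\tau_1<\tau<\tau_2$. With probability tending to one, $\hat\Lambda_n$ is strictly decreasing on $[2\sqrt{v^*},\infty)$, and this interval contains $x_{\tau_1}$ and $x_{\tau_2}$. By (4.14), $P(x_{\tau_2}<\hat x_{n,\alpha}<x_{\tau_1})\to1$. Letting $\tau_1,\tau_2\to\tau$ in (4.12) gives $P(K_n\le\hat x_{n,\alpha})\to1-\alpha$.

Since (4.12) holds for arbitrarily large $\tau$, we also have $P(K_n\ge2\sqrt{v^*})\to1$. Thus the events $\{\hat\Lambda_n(K_n)\ge\tau\}$ and $\{K_n\le\hat x_{n,\alpha}\}$ differ by a set of vanishing probability. This proves the exponential limit. $\square$

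### 4.2 Proof of Theorem 3.2

We first show that $\{\mathcal L_n\}$ is tight in $C_0(\mathbb R)$, by the usual moment method for local times (Geman and Horowitz, 1980; Xiao, 1997). Work in the original units. Let $B$ be the intersection of $\tilde R_n$ with a unit cube, and let $\mathcal L_B$ be the unnormalized weighted local time on $B$.

For even $p$, $E(\mathcal L_B(z)-\mathcal L_B(z'))^p$ is the integral over $B^p$ of a $p$-fold mixed difference of the density of $(X(s_1),\dots,X(s_p))$, with steps $O(|z-z'|)$. Let $\mathbf V$ be the covariance matrix, and let $d_j=(\mathbf V^{-1})_{jj}^{-1/2}$ be the conditional standard deviation of $X(s_j)$ given the others. For $0<\eta\le1$, the mixed difference is at most

$$C_p(\det\mathbf V)^{-1/2}\min\Big(1,\,|z-z'|^p\prod_jd_j^{-1}\Big)\le C_p|z-z'|^{\eta p}(\det\mathbf V)^{-1/2}\prod_jd_j^{-\eta}.$$

By (4.2), $(\det\mathbf V)^{-1/2}$ is bounded in $L^b(B^p)$ for $1<b<d/H$, and $d_j\ge c\min_{i\ne j}|s_i-s_j|^H$. The nearest-neighbor graph is almost everywhere a forest, and each edge is used at most twice in the product. Hölder's inequality therefore bounds the integral for some $\eta>0$ that does not depend on $p$.

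The Gaussian factor in the density also gives $\|\mathcal L_B(z)\|_p\le C_pe^{-c_pz^2}$. Combining the two bounds and averaging over the cubes, we obtain

$$\|\mathcal L_n(z)\|_p\le C_pe^{-c_pz^2},\qquad\|\mathcal L_n(z)-\mathcal L_n(z')\|_p\le C_pe^{-c_pz^2}|z-z'|^{\eta/2}\quad(|z-z'|\le1).$$

Kolmogorov's criterion gives continuous versions and tightness. In particular, $\max\mathcal L_n=O_p(1)$. By Markov's inequality, for large $M$ the latent field lies in $[-M,M]$ on half of $\tilde R_n$ with probability close to one. Then $\max\mathcal L_n\ge c/M$, so the reciprocal is also $O_p(1)$.

The integral in Lemma 4.7 equals $\bar N\int_y^{y+1}\mathcal L_n(h^Hy')\,dy'$. Hence

$$\sup_{y\in\mathcal Y}\big|v(y)/\bar N-\Gamma_0\mathcal L_n(h^Hy)\big|=o_p(1).\tag{4.15}$$

Fix $\eta\in(0,1)$. By (4.15) and equicontinuity, for small $c$ and with probability close to one, $v\ge(1-\eta)v^*$ on an interval of length $ch^{-H}$. With $u=x_\tau/\sqrt{v^*}$, this improves (4.10) to

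$$c'h^{-H}\phi\big(u/\sqrt{1-\eta}\big)\le\tau\le Ch^{-H}L\,u\,\phi(u).$$

Therefore $x_\tau^2=(1+o_p(1))\,2Hv^*\log(1/h)$ for each $\tau$. Both $K_n$ and $\hat x_{n,\alpha}$ lie between $x_{\tau_2}$ and $x_{\tau_1}$ with probability close to one, if $\tau_1$ is small and $\tau_2$ is large. Together with (4.15), this proves (i).

For fixed $z$, Lemmas 4.4 and 4.6 and (4.15) give $F_n(z)-F_{\infty,n}(z)=O_p(\bar N^{1/2}/N)=o_p(\varepsilon_n)$. Weak convergence in (ii) would make the supremum norms tight, so $\gamma_n\varepsilon_n=O(1)$ by (i). All one-dimensional marginals then tend to zero. The limit vanishes on a dense set of levels, and hence everywhere by right continuity. $\square$

### 4.3 Proof of Theorem 3.3

Let $b$ be a smooth function supported in the open unit cell, with $0\le b\le1$, $b(0)=0$, and $b=1$ on a set of measure $3/4$. For a finitely supported signed measure $\varpi$, Parseval's identity and the Cauchy–Schwarz inequality give

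$$\sum_{t\in\mathbb Z^d}\Big(\int b(\cdot-t)\,d\varpi\Big)^2\le\sup_\xi\sum_{k\in\mathbb Z^d}\frac{|\hat b(\xi+k)|^2}{f_h(\xi+k)}\cdot\int|\hat\varpi|^2f_h\le C\operatorname{Var}\Big(\int X_h\,d\varpi\Big).$$

Hence, for a small $\delta>0$ that does not depend on $n$, we may take

$$X_h=X'+\delta\sum_{t\in\mathcal T}\eta_t\,b(\cdot-t).$$

Here the $\eta_t$ are independent standard normal variables, and $X'$ is an independent continuous Gaussian r.f. whose covariance is dominated by that of $X_h$. The observations are functions of $X'$ alone. Let $Y'(t)=\mu_t+\varsigma_tX'(t)$. Its oscillation on a cell is bounded in every $L^p$, uniformly in $n$ and in the cell.

Call a site $t$ *good* if $|Y(t)|\le Mh^{-H}$ and the oscillation of $Y'$ on its cell is at most $M$. Given $\epsilon>0$, choose $M$ so that at least $N/2$ sites are good with probability at least $1-\epsilon$. With probability tending to one, each unit interval of levels contains at most $\bar Nh^{-H/4}$ observations, by Lemma 4.3. Also with probability tending to one, all cell oscillations of $Y'$ and all $|\eta_t|$ are at most $h^{-H/8}$. We work on these events.

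The intervals $(j,j+1]$ that contain fewer than $\bar N/(12M)$ good observations account for at most $N/4$ good sites. Hence at least $h^{-3H/4}/4$ intervals contain at least that many. Among their endpoints, choose $X'$-measurable levels $y_1,\dots,y_k$ that are at least $h^{-H/4}$ apart, with $k\ge h^{-H/2}/8$.

Condition on $X'$ and on $\max_t|\eta_t|\le h^{-H/8}$. The $\eta_t$ remain independent. Let $V_t(y)$ be the volume of $\{Y\le y\}$ in the cell of $t$. As a function of $\eta_t$, the variable $V_t(y_j)$ is nonconstant for at most one $j$. Thus the sums $V(y_j)\equiv\sum_tV_t(y_j)$, which are values of $NF_{\infty,n}$, are independent.

If $t$ is good and $|Y(t)-y_j|\le1$, then $V_t(y_j)\ge3/4$ for $\eta_t\le-C_M$, and $V_t(y_j)\le1/4$ for $\eta_t\ge C_M$. Hence $\operatorname{Var}V(y_j)\ge c_M\bar N$. By the Berry–Esseen theorem, for every real $a$,

$$P\Big(|V(y_j)-a|>c\{\bar N\log(1/h)\}^{1/2}\Big)\ge2\Phi\Big(-c\{\log(1/h)/c_M\}^{1/2}\Big)-C(c_M\bar N)^{-1/2}.$$

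Since $\bar N^{-1/2}=O(h^{(1-H)/2})$, the right side exceeds $h^{\min(H,1-H)/4}$ for small $c$ and large $n$. The values of $N\hat F_n$ are constants under the conditioning, and $N\varepsilon_n=\{\bar N\log(1/h)\}^{1/2}$. The conditional probability that $\|\hat F_n-F_{\infty,n}\|_\infty\le c\varepsilon_n$ is therefore at most $(1-h^{H/4})^k\to0$. Since $\epsilon$ is arbitrary, the theorem follows. $\square$
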